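# The minimal width of exactly binarized morphological neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Binary Morphological Neural Network (BiMoNN) whose neurons are all activated can be binarized without loss. It then stores one bit per pixel in each channel, and it can only erode, dilate, complement, unite and intersect its channels. We ask how many channels it needs, once the kernel size is fixed, to compute every local translation-invariant operator with $c$ input and $c'$ output channels. The classical decompositions of mathematical morphology give $c+c'+1$. We prove that, in every dimension, the answer is exactly $\max(c,c')+1$ for all sufficiently large kernel sizes, and at most one more for kernels of side 3. In particular, two channels and one fixed kernel size suffice for every local operator on binary images, however large its window. The construction overwrites the input in place and keeps its working memory in the unused entropy of one spare channel.

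## 1. Introduction

Binarized networks are valued for their small memory footprint. On a large image, most of that memory holds feature maps, so the number of channels is a basic cost. Aouad and Talbot introduced the BiMoNN [1], whose neurons can be replaced without loss by erosions and dilations when they satisfy an activation inequality. Their first model had one filter per layer. In [2] they added a multichannel layer, the BiSEL, in which a union or an intersection replaces the sum over channels. This raises a question that seems not to have been considered. If the kernel size is fixed and the depth is free, how many channels are needed to compute every local operator?

With unrestricted channels and kernels, universality follows from the decomposition of an operator into hit-or-miss transforms [3, 12]. One can evaluate these transforms one at a time, carrying the input and accumulating the output. This takes $c+c'+1$ channels. The same scheme underlies the bound $c+c'+2$ of Hwang and Kang [8] for real-valued convolutional networks, and the serialization results of Stier [18]. Smaller widths are known for dense networks [16] and for convolutional networks on a fixed torus [11]. Those results are approximate, concern one input size, and use real-valued channels of unbounded capacity.

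Local operators are also cellular automata. No finite family of automata generates all automata on the same alphabet [5]. Salo [17] found finitely many reversible one-dimensional automata that simulate the others on encoded configurations. Here we need the operator itself, on unencoded images, in any dimension, and from morphological layers alone. We proceed as follows.

- In §2, we state the width theorem and derive it from a finite generation theorem and a lower bound.
- In §3, we show how one spare channel lets a network find and rewrite patterns.
- In §4, we make this channel emulate several sparse registers, using an embedding theorem of Meyerovitch [14].
- In §5, we compute an arbitrary operator in place with these registers.

All proofs are in Appendix A.

## 2. Width of a Binarized Network

### 2.1 Binary layers

Fix a dimension $D\ge1$. We identify a subset of $\mathbb Z^D$ with its indicator and measure distances in the sup norm. Let $C_n=\{-n,\dots,n\}^D$. An *$n$-cube* is a translate of $C_n$. Dilation and erosion are $X\oplus S=X+S$ and $X\ominus S=\{p:p+S\subset X\}$. We write

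$$X^{+n}=X\oplus C_n,\qquad X^{-n}=X\ominus C_n,\qquad \gamma_nX=(X^{-n})^{+n}.$$

The opening $\gamma_nX$ is the union of the $n$-cubes contained in $X$.

An operator is *local*, of radius $r$, if its value at each site $p$ is one fixed function of its input on $p+C_r$. We say that $Q$ is a *local function* of $P$ if a single local operator gives $Q$ from $P$ in all the cases under discussion.

**Definition 2.1 (Binary BiSEL).** A *layer* computes each of its outputs as follows. It selects a nonempty set of inputs. It applies to each a dilation or an erosion by a finite nonempty structuring element (SE), possibly followed by complementation. It then takes the union or the intersection of the results, possibly complemented. The layer has *kernel radius* $\kappa$ if all its SEs lie in $C_\kappa$. A *binarized BiMoNN* is a finite composition of layers. Its *width* is the largest number of outputs of a layer.

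These are exactly the layers obtained by the binarization of [2]. Each comes from an activated BiSEL: the weights $\mathbb 1_S$, with bias $\frac12$ or $|S|-\frac12$, satisfy the inequalities of [2, Theorem 2.3] when the almost binary parameter $\delta$ is close to $\frac12$. A large scaling factor keeps the output parameter above $\delta$.

### 2.2 Minimal width

**Definition 2.2 (Minimal width).** Let $w_D(c,c',\kappa)$ be the least $w$ such that every local operator from $c$ to $c'$ binary channels is computed, on all inputs, by a binarized BiMoNN of kernel radius $\kappa$ and width at most $w$.

**Theorem 2.3 (Minimal width).** *Let $m=\max(c,c')$. For every $\kappa\ge1$,*

$$m+1\le w_D(c,c',\kappa)\le m+2 .$$

*Moreover, there is $\kappa_0=\kappa_0(D,m)$ such that $w_D(c,c',\kappa)=m+1$ for all $\kappa\ge\kappa_0$.*

The threshold $\kappa_0$ does not depend on the operator. Each network is exact on the whole lattice, so it serves for all image sizes. The first inequality is the following statement.

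**Proposition 2.4 (Lower bound).** *For every $\kappa$, some local operator from $c$ to $c'$ channels is computed by no network of kernel radius $\kappa$ and width at most $m$.*

Its proof also shows that two channels cannot output the pair $(X,\,X\triangle(X+u))$ when $u$ is long. A two-channel network therefore cannot, in general, keep its input until the output is ready.

### 2.3 Programs

Let $\Sigma=\{0,1\}^m$ be the set of *colours*. We work with $m$ data channels $A=(A_1,\dots,A_m)$ and one spare channel $B$.

**Definition 2.5 (Program).** A *program* is a finite sequence of layers on $(A,B)$, each having at most one SE different from $\{0\}$. The size of this SE is unrestricted.

**Theorem 2.6 (Finite generation).** *There is a finite set of programs, depending only on $D$ and $m$, with the following property. For every local operator $f$ on $\Sigma^{\mathbb Z^D}$, some concatenation of these programs maps $(X,\emptyset)$ to $(f(X),\emptyset)$ for all $X$.*

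A finite set of programs has bounded kernel radius, which gives $\kappa_0$. We also obtain a counterpart to the negative result of [5].

**Corollary 2.7 (One extra symbol).** *There are finitely many cellular automata on $(\Sigma\cup\{*\})^{\mathbb Z^D}$ such that every cellular automaton on $\Sigma^{\mathbb Z^D}$ is the restriction of a composition of them.*

## 3. Computing with One Spare Channel

### 3.1 Writing

Every Boolean function is a decision list of monotone terms [7]. Erosions are monotone terms, and this gives our basic operations.

**Lemma 3.1 (Writing).** *Let $g$ be a local operator on binary images and $n\ge0$. Programs perform the following operations.*

*(a) For distinct channels $P$ and $T$, replace $T$ by $g(P)$ on $P^{+n}$, leaving it unchanged elsewhere.*

*(b) If $g(B)\subset B^{+n}$, replace $B$ by $g(B)$, altering one chosen data channel on $B^{+n}$ only.*

*(c) If $g(B)\subset B$, replace $(A_j,B)$ by $(A_j\cup B,\,g(B))$.*

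### 3.2 Blocks and marks

The spare channel must hold both lasting and temporary information. We separate them by thickness. Fix $K\ge7$ such that

$$11^D(2K+1)^{D-1}<(2K-13)^D.\tag{1}$$

**Definition 3.2 (State).** A *state* is a pair $y=(A,H)$, where $H$ is a union of $K$-cubes, called *blocks*, and $A$ vanishes on the *halo* $H^{+5}$. Let $Y$ be the set of states. A *marked state* is a pair $(A,H\cup S)$, where $(A,H)\in Y$ and the set $S$ of *marks* avoids the halo and contains no 1-cube. The *$n$-pattern* of $y$ at $p$ consists of $A$ on $p+C_n$ and $H$ on $p+C_{n+5}$, translated to the origin.

An $n$-pattern determines the halo on $C_n$. The halo carries no data, so programs may use it as scratch space.

**Proposition 3.3 (Detection).** *Let $Q$ be an $n$-pattern whose origin is outside the halo. Assume that $C_n$ contains a halo site or two different colours. Then a program turns every state into the same state marked exactly at the occurrences of $Q$.*

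### 3.3 Rewriting

Let $N\ge K$, to be fixed in §4.

**Definition 3.4 (Thin set).** A set is *thin* if its intersection with each $N$-cube lies in an affine hyperplane.

Subsets and translates of thin sets are thin. For $n\le N$, a thin set has at most $(2n+1)^{D-1}$ points in an $n$-cube. In particular, it contains no 1-cube.

**Proposition 3.5 (Rewriting).** *Let $s\ge9$ be odd. Consider a family of quadruples $(y,B,E,y')$, where $y=(A,H)$ and $y'=(A',H')$ are states and $E$ is thin. Assume that:*

1. *$H\subset B\subset H\cup E$ and $E\subset B^{+5}$, and both $H$ and $E$ are local functions of $B$;*
2. *$y'=y$ outside $E^{+s}$;*
3. *on $E^{+(s+5)}$, the state $y'$ is a local function of $E$.*

*Then one program maps $(A,B)$ to $y'$ for the whole family.*

The neighbourhoods of the points of $E$ may overlap. This cannot be avoided, because a network preserves every period of its input.

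## 4. Thin Registers

### 4.1 Encoding

Let $\mu=2m+7$. A *configuration* consists of an image in $\Sigma^{\mathbb Z^D}$ and $\mu$ thin sets, called *registers*. Let $V$ be the set of configurations. The freedom to place blocks gives $Y$ slightly more than $m$ bits of entropy per site. For large $N$, this surplus pays for all the registers.

**Proposition 4.1 (Encoding).** *For some $N\ge K$ there is an injective local operator $\iota:V\to Y$ that maps $(X,\emptyset,\dots,\emptyset)$ to $(X,\emptyset)$ for all $X$.*

We fix $N$ and $\iota$. By compactness, $\iota^{-1}$ is local on $\iota(V)$. Let $t$ be a radius for both maps.

### 4.2 Instructions

**Definition 4.2 (Instruction).** An *instruction* sets one data channel or register to a fixed bit on a set $J$, where $J$ is a local function of the other data channels and registers. It is *legal* on $v\in V$ if the set of sites that it changes is thin and the result lies in $V$.

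**Proposition 4.3 (Execution).** *For each instruction there is a program that maps $\iota(v)$ to the encoding of the result, whenever the instruction is legal on $v$.*

There are finitely many instructions of radius 1. We shall need only one other.

## 5. In-place Computation

### 5.1 Periodic regions

Given $q\ge1$, a *defect* of $X$ is a site $p$ such that $X(p)\ne X(p+qe_i)$ for some basis vector $e_i$. An image without defects is *$q$-periodic*. The next statement is a variant of Krieger's marker lemma [10].

**Lemma 5.1 (Anchors).** *There are $q\ge1$ and a local operator $X\mapsto Z$ such that $Z$ is always thin and every defect of $X$ lies in $Z^{+2N}$.*

We fix this $q$. Our registers will stay within a bounded distance of $Z$, so the regions far from $Z$ need separate treatment.

**Proposition 5.2 (Periodic regions).** *Let $R\ge0$. Let $F$ be a self-map of the $q$-periodic images that commutes with translations and has no cycle of length at least 2 on constant images. There is a program that:*

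- *maps every state $(A,H)$ to a state $(A',H)$ with $A'=A$ on $H^{+R}$;*
- *maps $(x,\emptyset)$ to $(F(x),\emptyset)$ for every $q$-periodic $x$.*

### 5.2 The remaining sites

We overwrite the rest of the image on a growing union $U$ of large cubes. Erased values are still needed only near the boundary of $U$. Related in-place schemes appear in block representations of reversible automata [9] and in memoryless computation [6]. In our case, the boundary must fit into thin registers.

**Lemma 5.3 (Slots).** *Fix $r$, and let $\rho$ be large enough. For a thin set $E$, put $U=E^{+\rho}$ and $\Lambda(E)=U\cap(U^c)^{+r}$. There are injections $\sigma_E:\Lambda(E)\to\mathbb Z^D$ with thin image, such that the displacement $\sigma_E(p)-p$ lies in $C_\rho$ and is a local function of $E$.*

The proof of Theorem 2.6 places the anchors, converts the periodic regions, and then enlarges $U$ once for each colour pattern on $C_\rho$.

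### 5.3 Discussion

Theorem 2.3 concerns representation. The networks are extremely deep, and we make no claim about training them. The constant $\kappa_0$ depends on the radius of $\iota$, for which we give no explicit bound. For $\kappa<\kappa_0$ the theorem leaves two possible values. In particular, we do not know whether two channels with $3\times3$ kernels compute every local operator on planar binary images.

## 6. Conclusion

For every sufficiently large fixed kernel size, exactly binarized BiMoNNs are universal at width $\max(c,c')+1$ and at no smaller width. A network need not store its input and its output side by side, and one spare bit per pixel is enough working memory. The smallest kernel size for which this holds, and the depth it requires, remain to be found.

## A. Proofs

### A.1 Proof of Proposition 2.4

We use two classical facts about cellular automata on $\mathbb Z^D$. A surjective one preserves the uniform Bernoulli measure [13]. A non-surjective one omits a finite pattern, by compactness, and identifies two distinct images that differ at finitely many sites [15].

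Consider layers of kernel radius $\kappa$ with at most $m$ inputs and at most $m$ outputs. View them as automata on $m$ channels by ignoring the extra inputs and setting the extra outputs to 0. Call a layer *trivial* if it only permutes, translates and complements $m$ channels.

Under the uniform measure, an output bit is, up to complement, a conjunction of independent events. Each has probability $2^{-|S|}$ or $1-2^{-|S|}$, where $S$ is the SE of a selected input. The product has odd numerator and denominator $2^{\sum|S|}$. It equals $\frac12$ only if one input is selected and its SE is a singleton. In a surjective layer this holds for all $m$ outputs, and no two can select the same input. So surjective layers are trivial.

There are finitely many layers. Hence, for some $n$, every nontrivial layer omits a pattern on $C_n$ and identifies two distinct images that agree outside $C_n$.

Take $M>m+4n$ and put $T_i=\{lM^ie_1:1\le l\le m+1\}$ for $1\le i\le m$. Given any vectors $\tau_1,\dots,\tau_m$, call the disjoint cubes $\tau_i+u+C_n$, $u\in T_i$, the *windows* of $i$. For $j\ne i$, at most one window of $i$ meets a window of $j$. Otherwise $|lM^i-l'M^j|\le4n$ for some $0<|l|\le m$ and $|l'|\le m$. Both terms are multiples of $M$, so they are equal, which contradicts $M>m$. Thus each $i$ has a *private* window that meets no other.

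**Case $c'=m$.** Let $f_i(X)(p)=\sum_{u\in T_i}X_1(p+u)\bmod2$. A network of width at most $m$ computing $f$ has a last nontrivial layer. Its omitted pattern yields values for the $f_i$, on cubes $\tau_i+C_n$, that never occur together. But we obtain them by writing these values in the private windows of $X_1$, and 0 elsewhere.

The remark after Proposition 2.4 follows in the same way. For $|u|>4n$, one of the two windows of $X\triangle(X+u)$ is private, and we adjust it last.

**Case $c=m>c'$.** Let every output be $\sum_i\sum_{u\in T_i}X_i(p-u)\bmod2$. The layers before the first nontrivial one are bijective. So the network identifies two distinct inputs whose $i$-th channels agree outside a cube $\tau_i+C_n$. Choose $i$ for which these channels differ. The required outputs differ in the private window of $i$, a contradiction. ∎

### A.2 Proof of Lemma 3.1

Let $r\ge n$ be a radius for $g$. List the subsets $S\subset C_r$ that meet $C_n$, by increasing size. For each one, apply $T\leftarrow T\cup(P\ominus S)$ if $0\in g(S)$, and $T\leftarrow T\setminus(P\ominus S)$ otherwise. No step acts outside $P^{+n}$. At $p\in P^{+n}$, the last step that acts has $S=(P-p)\cap C_r$. This proves (a).

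For (b), write $g(B)$ in $A_j$ on $B^{+n}$, then apply $B\leftarrow B^{+n}\cap A_j$. For (c), write $g(B)$ in $A_j$ on $B$, then apply the single layer $(A_j,B)\leftarrow(A_j\cup B,\,B\cap A_j)$. ∎

### A.3 Proof of Proposition 3.3

In a marked state, $\gamma_1B=H$. So $H$ and the marks are local functions of $B$, and an opening erases the marks. The halo is the union of the erosions $B\ominus(C_1+v)$ for $v\in C_6$. We can therefore fill it with 0 or 1 in any data channel without touching other sites. In particular, we can complement a data channel outside the halo. We undo such complementations and reset the halo to 0 at the end of each program.

**Lemma A.1 (Filter).** *Let $P$ be a binary pattern on a finite set $W\ni0$, let $A_i$ be a data channel, and let $g$ be a local operator. There is a program on marked states that preserves $A$ and $H$, and keeps exactly the marks $p\in g(H)$ such that $p+W$ avoids the halo and $A_i$ shows $P$ there.*

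*Proof.* After complementing $A_i$ if necessary, $P(0)=1$. Fill the halo of $A_i$ with 1 and apply $B\leftarrow B\cap A_i$. All remaining marks lie in $A_i$. Now treat each nonzero $v\in W$.

If $P(v)=0$, fill the halo of $A_i$ with 0 and apply $B\leftarrow B\setminus(A_i\ominus\{0,v\})$.

If $P(v)=1$, use Lemma 3.1(a) to set $A_i$ to 0 at the marks $p$ for which $p+v$ is not a mark, and to 1 on the rest of $B$. Then apply

$$(A_i,B)\leftarrow\big(A_i\cup B,\ B\cap(A_i\oplus\{0,-v\})\big).$$

This restores $A_i$ under all the old marks.

In both cases $H$ survives. A mark $p$ with $p+v$ outside the halo survives exactly when the original value $A_i(p+v)$ is $P(v)$. The remaining conditions depend only on $B$, and Lemma 3.1(c) enforces them. ∎

For the proposition, complement channels outside the halo so that the origin of $Q$ has colour $(1,\dots,1)$. Some channel $A_j$ of $Q$ is then nonconstant on $C_n$. Use Lemma 3.1(a) to write in $B$, on the set $A_j$, the occurrences of this one-channel pattern. This preserves $H$. The occurrences contain no 1-cube, since a pattern on $C_n$ with periods $e_1,\dots,e_D$ is constant. So we have a marked state, and its marks include all occurrences of $Q$.

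Now filter every channel, with $W$ the non-halo sites of $C_n$ and $g(H)$ the occurrences of the block pattern of $Q$. ∎

### A.4 Proof of Proposition 3.5

Let $d(p)$ be the distance from $p$ to $E$. For odd $n\ge1$, put

$$O_n=\gamma_1\big((H\cup E^{+n})\setminus E^{+1}\big),\qquad B_n=E\cup O_n .$$

These sets increase with $n$ and have three properties.

- **$E=B_n\setminus\gamma_1B_n$.** Indeed, $O_n$ is a union of 1-cubes at distance at least 2 from $E$, and $E$ contains no 1-cube.
- **$B_n$ agrees with $H$ where $d>\max(n,3)$.** A point of $H$ with $d\ge4$ lies in a 1-cube of $H$ that avoids $E^{+1}$.
- **$E^{+(n+2)}\subset B_n^{+5}$.** This is clear where $d\le5$. If $6\le d(p)\le n+2$, there is $p'$ within distance 3 of $p$ with $d(p')=d(p)-3$. Then $2\le d\le n$ on $p'+C_1$, so $p'\in O_n$.

**Growing $B$.** By assumption 1, Lemma 3.1(b) turns $B$ into $B_1$. By the three properties, it also turns $B_n$ into $B_{n+2}$. We reach $B_s$, using $A_1$ as scratch. Put $\Delta=B_s^{+5}$. Since $s\ge9$,

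$$H^{+5}\cup E^{+s}\subset\Delta\subset H^{+5}\cup E^{+(s+5)},$$

and all sites altered so far lie in $\Delta$. Outside $\Delta$ the data already equal $A'$. On $\Delta$, the image $A'$ is a local function of $B_s$: it is given by $E$ on $E^{+(s+5)}$ and vanishes on the rest. Lemma 3.1(a) now makes the data equal to $A'$ everywhere.

**Shrinking $B$.** Let $I=A'_1$ and

$$B^*=E\cup\gamma_1(O_s\setminus I^{-2}).$$

This is a local function of $B_s$, because $I$ is known on $\Delta$. A point of $B_s\setminus B^*$ lies in a 1-cube that meets $I^{-2}$, so it lies in $I$. Lemma 3.1(c) therefore gives $B=B^*$, with $A_1=I$ outside $B^*$.

We have $H'\subset H\cup E^{+s}\subset B_s^{+5}$. A point of $B_s$ within distance 5 of $H'$ is not in $I$, so it lies in $B^*$. Hence $H'\subset(B^*)^{+5}$.

Again $E=B^*\setminus\gamma_1B^*$. On $\Delta\setminus E^{+(s+5)}$, the set $I$ is empty and $H'=H=B_s=B^*$. So $I\cup H'$ is a local function of $B^*$ on $(B^*)^{+5}$. Writing it there makes $A_1=I\cup H'$ everywhere. The layer $B\leftarrow B^{+5}\cap A_1$ then gives

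$$B=H'\cup\big(I\cap(B^*)^{+5}\big).$$

The two parts are at distance more than 5, and the second contains no $K$-cube. Indeed, if $p+C_K\subset I$, then $B^*$ meets $p+C_{K-2}$ only in $E$. So $(B^*)^{+5}$ covers at most $11^D(2K+1)^{D-1}$ sites of $p+C_{K-7}$, which by (1) is not all of them.

Thus $\gamma_KB=H'$. We finish with $B\leftarrow\gamma_KB$ and then $A_1\leftarrow A_1\setminus B$. ∎

### A.5 Proof of Proposition 4.1

A *subshift* is a closed translation-invariant set of images over a finite alphabet. We use the following case of [14, Theorem 1.4].

**Theorem A.2 (Meyerovitch).** *Let $V_0\subset V$ and $Y$ be $\mathbb Z^D$-subshifts. Assume that every local map from a subshift into $Y$ extends to any larger subshift. Assume also, for every subgroup $L\le\mathbb Z^D$, that:*

- *$Y$ has a point with stabilizer $L$;*
- *if $L$ has infinite index, the $L$-periodic points of $V$ have smaller entropy than those of $Y$, as subshifts over $\mathbb Z^D/L$;*
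- *if $L$ has finite index, $V$ has at most as many points with stabilizer $L$ as $Y$.*

*Then every injective local map $V_0\to Y$ extends to an injective local map $V\to Y$.*

The first condition supplies the kernel condition of [14]. When the two counts in the last condition are equal, the isomorphism alternative of [14] applies, since both sets are free $\mathbb Z^D/L$-sets of the same size.

Let $V_0$ be the configurations with empty registers. The local operator

$$(A,B)\mapsto\big(A\setminus(\gamma_KB)^{+5},\ \gamma_KB\big)$$

retracts the full shift onto $Y$. To extend a map into $Y$, extend its local rule arbitrarily and compose with this retraction. The state with $A_1=L$ and all other channels empty has stabilizer $L$.

Let $G=\mathbb Z^D/L$. We compute entropies in bits along Følner sets of $G$, using $G$ itself when it is finite. Put $\eta=1/(2N+1)$. Averaging over $N$-cubes shows that $L$-periodic thin sets have density at most $\eta$ in $G$, up to a boundary term that does not depend on the set and vanishes for finite $G$. So the $L$-periodic part of $V$ has entropy at most $m+\mu h_2(\eta)$, where $h_2$ is the binary entropy function.

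Let $\nu=|C_{K+5}|$. A maximal family of disjoint translates of the image of $C_{K+5}$ in $G$ has density at least $\nu^{-2}$. Each translate can independently hold either arbitrary colours or one block with its halo. All other sites can hold arbitrary colours. So the $L$-periodic part of $Y$ has entropy at least $m+\beta$, where

$$\beta=\nu^{-2}\log_2(1+2^{-m\nu})>0$$

depends on neither $L$ nor $N$. Choose $N\ge K$ such that $\mu h_2(\eta)\le\beta/2$, and such that $2^{\beta k}-k\ge2^{\beta k/2}$ for all $k>2N$. This settles the case of infinite index.

Let $|G|=k$ be finite. If $k\le2N$, all $L$-periodic thin sets are empty, so the $L$-periodic points of $V$ lie in $V_0$, which embeds in $Y$. Suppose $k>2N$. States use $2^m+1$ symbols, so at most $k(2^m+1)^{k/2}\le k2^{mk}$ of the $L$-periodic states have a larger stabilizer. At least $2^{(m+\beta/2)k}$ states remain, and $V$ has no more $L$-periodic points than this. ∎

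### A.6 Proof of Proposition 4.3

Call a site *pending* if the instruction would change it. Whether $p$ is pending is determined by $y=\iota(v)$ on $p+C_{r_0}$, for some $r_0$. Put $R=r_0+3t+15$.

To a pending site $p$ of a configuration on which the instruction is legal, attach a *probe* $(Q,z)$.

- If $p+C_R$ lies in the halo, let $z=0$ and let $Q$ be the $R$-pattern at $p$.
- Otherwise choose $z\in C_R$ with $p+z$ outside the halo, and let $Q$ be the $2R$-pattern at $p+z$.

There are finitely many probes. In the second case $Q$ satisfies the hypothesis of Proposition 3.3. If it did not, $y$ would be constant on $p+C_R$, and all of $p+C_1$ would be pending, contrary to thinness.

Fix a probe. For any $v$ on which the instruction is legal, let $E$ be the set of occurrences of $Q$ in $y=\iota(v)$. The sites of $E-z$ are pending, so $E$ is thin. Let $v'$ result from performing the instruction on $E-z$ only. The modified component lies between its initial and final values, so $v'\in V$. The set $J$ is unchanged, so the instruction remains legal on $v'$.

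We check Proposition 3.5 for $y'=\iota(v')$. For a probe of the first kind, $E$ lies in the halo and is a local function of $H$, so we take $B=H$. For the second kind, Proposition 3.3 produces $B=H\cup E$. Choose $s$ odd in $\{t+|z|+9,\ t+|z|+10\}$. Then $y'=y$ outside $E^{+s}$. On $E^{+(s+5)}$, the state $y'$ is determined locally by $E$ and by $y$ on $E^{+(s+5+2t)}$. The latter can be read from $E$ and $Q$, because $s+5+2t\le R+|z|$. So a program maps $y$ to $y'$.

A *pass* runs these programs for all probes. Suppose $p$ is pending both before and after a pass. Then its initial probe no longer occurred at $p+z$ when its turn came. So a site within distance $3R+5+t$ of $p$ was updated during the pass. Each site is updated at most once. After $|C_{3R+5+t}|$ passes, no site is pending. ∎

### A.7 Proof of Lemma 5.1

There are finitely many linearly independent tuples $u_1,\dots,u_D\in C_{2N}$. Let $q$ be a positive common multiple of their determinants. Then each $qe_l$ is an integer combination of each tuple. Choose $M$ such that, for every tuple and every $l$, some path with steps $\pm u_i$ joins $0$ to $qe_l$ inside $C_M$.

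Consider a colour pattern on $C_M$ with a defect at the origin. We claim that its occurrences in any image $X$ form a thin set. Otherwise an $N$-cube contains affinely independent occurrences $p_0,\dots,p_D$. With $u_i=p_i-p_0$, we have $X(p_0+w+u_i)=X(p_0+w)$ for all $w\in C_M$. Following the paths gives $X(p_0+qe_l)=X(p_0)$ for all $l$, although $p_0$ is a defect.

List all such patterns. Put an occurrence in $Z$ if it is at distance more than $2N$ from all sites accepted for earlier patterns. This rule is local, and every defect lies in $Z^{+2N}$. The points of $Z$ in any $N$-cube come from a single pattern, so $Z$ is thin. ∎

### A.8 Proof of Proposition 5.2

Call a program *safe* if it has the first property in the statement. Safe programs are closed under composition. Put $n=R+q+5$. An *orbit* is the set of translates of a $q$-periodic image. We realize three kinds of moves, each fixing all other orbits. For the structure of equivariant maps on orbits, see [4].

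**Painting.** Suppose the marks $S$ are at distance more than $n$ from $H$. For any local operator $g$, we can set $A_j$ to $g(S)$ on $S^{+(q+2)}$ and change nothing else. Move the marks along a closed path of unit steps that stays in $C_q$ and visits all its sites. Each step uses Lemma 3.1(b), with dilation radius 1 and scratch channel $A_j$. After each step, write in $A_j$ on $B^{+2}$ the value $g(S)$ near the marks and 0 near $H$. This covers the sites that the step altered. Painting preserves the data on $H^{+R}$.

To *mark* a nonconstant periodic image $x$, apply Proposition 3.3 to the $n$-pattern of $(x,\emptyset)$ at the origin. The marks are at distance more than $n$ from $H$. On $x$ they form its stabilizer $L$, and on other orbits there are none.

**Moving a nonconstant orbit.** Let $x'$ be $L$-periodic. Mark $x$, paint every channel by a local rule that sends $L$ to $x'$, and erase the marks. This sends $x$ to $x'$.

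**Exchanging two nonconstant orbits with stabilizer $L$.** Let them be the orbits of $x$ and $x'$.

*Suppose $m=1$.* We choose $S\subset x$ and $S'\subset x'$ that contain no 1-cube, have stabilizer $L$, and are not translates of each other. If neither image contains a 1-cube, take the images themselves. Otherwise, say $p+C_1\subset x'$. Since $x'$ is nonconstant, some $e_i$ has order at least 4 modulo $L$. Take $S'=\{p,p+e_i\}+L$, and let $S$ be a coset of $L$ in $x$. These sets qualify, because $2e_i\notin L$ and a 1-cube meets at least three cosets.

Choose a local operator with $g(X)\subset X$ that sends $x$ to $S$, sends $x'$ to $S'$, and sends the other orbits to $\emptyset$. Write $g(A_1)\setminus\gamma_1g(A_1)$ in $B$ on the set $A_1$. On every state this gives a marked state. Delete the marks within distance $n$ of $H$ by Lemma A.1. Paint by a rule that sends $S$ to $x'$ and $S'$ to $x$, and erase the marks.

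*Suppose $m\ge2$.* Assume first that the images share a nonconstant channel, say $x_1=x'_1$. Translate both so that $x_1(0)=1$.

1. Mark $x$ and paint $(0,x'_2,\dots,x'_m)$, using the constant rule 0 in channel 1.
2. Write in $B$, on the set $A_1$, the occurrences of the pattern of $x'_1$ on $C_n$.
3. Filter channels $2,\dots,m$ by the patterns of $x'$ on $C_n$, and paint $x_2,\dots,x_m$ in these channels.
4. Apply $B\leftarrow B\setminus A_1$, paint $x'$ in all channels, and erase the marks.

Step 2 keeps the old marks. No new mark is within distance 2 of an old one, because $A_1$ vanishes on a $q$-cube around each old mark. So we always have a marked state. The filters remove the marks near $H$, and the program is safe.

After step 3, the input $x'$ has become $x$, and the input $x$ has become $(0,x_2,\dots,x_m)$. Both are marked on $L$, and other orbits are unmarked. Step 4 unmarks the former and turns the latter into $x'$.

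In general, let $\ell$ be the indicator of $L$, and say $x_1$ is nonconstant. The images $x$, $(x_1,\ell,\dots,\ell)$ and $(\ell,\dots,\ell)$ have stabilizer $L$, and consecutive ones share a nonconstant channel. The exchanges already constructed thus connect all orbits with stabilizer $L$, so they generate all permutations of these orbits.

**Moving a constant image.** To send a colour $a$ to $a'\ne a$, complement channels so that $a=(1,\dots,1)$, and choose $j$ with $a'_j=0$. Fill the halo with 0 in $A_j$ and with 1 in the other channels. Apply $B\leftarrow B\cup A_j$, then $B\leftarrow B\cap A_i$ for each $i\ne j$. Now $B$ consists of $H$ and the non-halo sites of colour $a$. Set $A_i$ to $a'_i$ on $B^{-n}$ for $i\ne j$, and apply

$$(A_j,B)\leftarrow(A_j\setminus B^{-n},\ B\setminus A_j).$$

This restores $B=H$. Outside the halo, it changes only the centres of halo-free $n$-cubes of colour $a$. So the program is safe and fixes all other periodic images.

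**Assembling $F$.** Consider the map induced by $F$ on orbits. Stabilizers can only grow under $F$, so they are constant along its cycles. Hence $F$ permutes the images in the cyclic orbits, and by hypothesis it fixes the constant ones among them. Realize this permutation by exchanges and by moves of an orbit to itself. Then apply $F$ to the remaining orbits one at a time, in order of increasing distance from the cycles. An image that has reached its destination is never moved again. ∎

### A.9 Proof of Lemma 5.3

Take $\rho\ge\max(r,2N)$. On a line parallel to an axis, every maximal run of $U$ has at least $2\rho+1$ sites. A $4\rho$-cube therefore contains $O_D(\rho^{D-1})$ pairs of axis neighbours with exactly one site in $U$. Every point of $\Lambda(E)$ is within distance $r$ of such a pair. So a $3\rho$-cube contains $O_{D,r}(\rho^{D-1})$ points of $\Lambda(E)$.

Go through the pairs $(v,w)\in C_\rho^2$ in a fixed order. At step $(v,w)$, each $p\in\Lambda(E)\cap(E+v)$ without a slot receives the slot $\sigma_E(p)=p+w$, provided this site is at distance more than $2N$ from all slots of earlier steps. The rule is local. The slots of one step are distinct and lie in a translate of $E$. Hence $\sigma_E$ is injective and has thin image.

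Suppose some $p\in\Lambda(E)$ receives no slot. Then every site of $p+C_\rho$ is within distance $2N$ of a slot whose owner lies in $p+C_{3\rho}$. This gives

$$(2\rho+1)^D\le(4N+1)^D\,O_{D,r}(\rho^{D-1}),$$

which fails for large $\rho$. ∎

### A.10 Proof of Theorem 2.6

**Colour permutations.** When $B=\emptyset$, a program can exchange two colours that differ only in channel $j$. Put in $B$ the sites where the other channels have the required values (all sites if $m=1$). Apply $(A_j,B)\leftarrow(A_j\setminus B,\,B\setminus A_j)$, then $A_j\leftarrow A_j\cup B$, then $B\leftarrow B\setminus A_j$. These exchanges generate all permutations of $\Sigma$. Every self-map of $\Sigma$ is an idempotent followed by a permutation. We may therefore assume that $f$ is idempotent on constant images.

Our finite set consists of:

- these colour exchanges;
- the programs of Proposition 4.3 for the instructions of radius 1, and for the instruction that puts the set $Z$ of Lemma 5.1 in a register;
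- the programs of Proposition 5.2 for $R=3t+2N+q$ and each of the finitely many admissible maps $F$.

None depends on $f$.

**Periodic regions.** The input $(X,\emptyset)$ encodes $X$ with empty registers. The anchor instruction turns it into $y=(A,H)=\iota(X,Z)$, where we omit empty registers. Recall that $\iota$ and $\iota^{-1}$ have radius $t$, and that $\iota$ fixes images with empty registers. It follows that $y=(X,\emptyset)$ outside $Z^{+t}$ and that $Z\subset H^{+t}$.

Run Proposition 5.2 with $F$ the restriction of $f$. It changes only sites at distance more than $2t+2N+q$ from $Z$. The result is therefore $\iota(X',Z)$, where $X'$ is $X$ with the same changes. In particular, $X'=X$ on $Z^{+(2N+q)}$.

A large cube far from $Z$ contains no defect. On it, $X$ agrees with a $q$-periodic image $x$, and $y$ agrees with $(x,\emptyset)$. By locality, there is $r_1$ such that $X'=f(X)$ outside $Z^{+r_1}$.

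For every $n$, the image $X$ on $Z^{+n}$ is a local function of $(X',Z)$. To see this, take $p$ within distance $n$ of some $z\in Z$. While $p\notin Z^{+(2N+q)}$, move $p$ by $q$ towards $z$ in a coordinate where they differ by more than $q$. Neither end of this move is a defect, so the value of $X$ is unchanged. The moves stay in $z+C_n$ and end at a site where $X=X'$.

Hence $f(X)$ is a local function of $(X',Z)$, of some radius $r\ge r_1$. Take $\rho\ge r$ as in Lemma 5.3.

**Loading a register.** Reserve two work registers. Let $J$ be a thin subset of some fixed dilation $Z^{+n}$. Suppose it is a local function, of any radius, of the components other than these two and an empty target register. Then legal instructions of radius 1 can load $J$ into the target.

Indeed, fix $v\in C_n$ and a pattern accepted by the rule for $J$. Copy $Z$ into a work register. Translate it by unit steps through the window around $v$, alternating between the two work registers. At each offset, intersect it with the components or their complements, as the pattern prescribes. Finish at offset $v$ and add the result to the target. Repeat for all $v$ and all accepted patterns. The work registers always hold subsets of translates of $Z$, and the target holds a subset of $J$, so every instruction is legal.

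**The rounds.** We maintain a register $E\subset Z$, initially empty, and put $U=E^{+\rho}$. The invariant is:

- the data equal $f(X)$ on $U$ and $X'$ outside $U$;
- a bank of $m$ registers holds the sets $\sigma_E(\Lambda(E)\cap X'_j)$, for $1\le j\le m$.

Under the invariant, $X'$ on $(U^c)^{+r}$ is a local function of the configuration. So is $f(X)$ on $U^c$. For each pattern $P\in\Sigma^{C_\rho}$, perform the following round.

1. Load the set $E_P$ of all $z\in Z$ such that $f(X)(z+v)=P(v)$ whenever $v\in C_\rho$ and $z+v\notin U$. Load $E'=E\cup E_P$.
2. Load the sets $\sigma_{E'}(\Lambda(E')\cap X'_j)$ into a second bank. They are thin and lie in $Z^{+2\rho}$. They are local functions of the configuration because $\Lambda(E')\subset(U^c)^{+r}$.
3. For each $v\in C_\rho$, load $(E_P+v)\setminus U$ into a register, set the data to $P(v)$ there, and clear that register.
4. Replace $E$ by $E'$ and the first bank by the second, and clear the temporary registers.

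Each round uses $2m+7$ registers and preserves the invariant. Every $z\in Z$ belongs to $E_P$ when $P$ is the pattern of $f(X)$ at $z$. After all rounds, $U=Z^{+\rho}$ contains $Z^{+r_1}$, so the data equal $f(X)$ everywhere. Clearing the registers leaves the state $(f(X),\emptyset)$. ∎

### A.11 Proofs of Theorem 2.3 and Corollary 2.7

The lower bound is Proposition 2.4. For the upper bounds, extend the operator to $m$ channels by ignoring the extra inputs and setting the extra outputs to 0. Two initial layers create the empty channels, by copying $X_1$ and then subtracting it. A final layer selects the outputs. Theorem 2.6 gives width $m+1$ as soon as $C_\kappa$ contains all SEs of its finite set of programs.

With one more channel, any program runs at kernel radius 1. Each of its layers has at most one erosion or dilation by an SE other than $\{0\}$. Compute it in the extra channel by translating its source channel one step at a time and accumulating the required translates. Then translate the source back and finish the layer pointwise. This gives width $m+2$ for every $\kappa\ge1$.

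For the corollary, identify a state with the image that equals $*$ on $H$ and $A$ elsewhere. In A.10, each program of the finite set receives a state and returns a state. Under this identification, its local rule extends to a cellular automaton on $(\Sigma\cup\{*\})^{\mathbb Z^D}$. These finitely many automata have the required property. ∎
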